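\documentclass{amsart}
\title{Divergence of Expected Utilities by a Single Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{bigthm}{Theorem}
\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

An agent sends a natural number to its environment and receives a natural number in return. It has tested finitely many inputs, and it regards every computable function that fits the results as a possible environment (compare the AIXI model (Hutter, 2007)). Its probabilities for these hypotheses have positive lower bounds which can be computed from their programs.

Suppose that the agent's utility function dominates some unbounded computable function in absolute value. Then no untested input has a convergent expected utility (de Blanc, 2007). The original proof, and its later adaptation to repeated interaction (de Blanc, 2009), go through the recursion theorem and the growth of a Busy Beaver function.

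We give a short direct proof, under the same assumptions, which needs neither. One diagonalization yields a hypothesis whose contribution to the expected utility is as large in absolute value as we like.

\section{Notation}

The setting is that of de Blanc (2007).

Let $\phi_0, \phi_1, \ldots$ be a G\"{o}del numbering of all the partial computable functions from $\mathbb{N}$ to $\mathbb{N}$. As usual (Rogers, 1958), this means that $(n,x) \mapsto \phi_n(x)$ is partial computable, and that the numbering has the \emph{translation property}: for each partial computable $\psi(n,x)$ there is a total computable $G$ with $\phi_{G(n)} = \psi(n,\cdot)$ for all $n$.

Write $h : \mathbb{N} \to \mathbb{N}$ for the environment, $I$ for the finite set of tested inputs, and $S_I$ for the set of total computable functions that agree with $h$ on $I$. The agent has a probability distribution $p$ on a set $H$, where $S_I \subseteq H \subseteq \mathbb{N}^{\mathbb{N}}$, and a utility function $U : \mathbb{N} \to \mathbb{R}$.

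None of $h$, $p$ and $U$ has to be computable. We assume only that there are total computable functions $\bar{p}, \bar{U} : \mathbb{N} \to \mathbb{Q}$ such that:
\begin{itemize}
	\item $0 < \bar{p}(n) \le p(\phi_n)$ whenever $\phi_n \in S_I$;
	\item $\bar{U}$ is unbounded, and $|\bar{U}(y)| \le |U(y)|$ for all $y$.
\end{itemize}
When $\phi_n \notin S_I$, the value $\bar{p}(n)$ is unconstrained, and may be zero or negative.

\section{Proof of Divergence}

Take any input $k \notin I$. Its expected utility is given by the series
\begin{equation}
	\label{series}
	\sum_{f \in H} p(f)\, U(f(k)).
\end{equation}

\begin{bigthm}
	\label{main}
	For every $M \in \mathbb{N}$ there is an $f \in S_I$ with $p(f)\,|U(f(k))| \ge M$. Thus the series \eqref{series} has unbounded terms, and diverges in every order of summation.
\end{bigthm}

\begin{proof}
Since $I$ is finite, the translation property gives a total computable $G$ with
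\[
	\phi_{G(n)}(x) =
	\begin{cases}
		h(x) & \text{if } x \in I,\\
		\phi_n(n) & \text{otherwise,}
	\end{cases}
\]
where the second value may be undefined. Reading $M/0$ as $0$, put
\[
	d(n) = \min \left\{ y \in \mathbb{N} : |\bar{U}(y)| \ge \frac{M}{\bar{p}(G(n))} \right\}.
\]
The search for $y$ always ends, because $\bar{U}$ is unbounded. So $d$ is total and computable, say $d = \phi_e$.

The function $f = \phi_{G(e)}$ agrees with $h$ on $I$ and takes the value $\phi_e(e) = d(e)$ everywhere else. Hence $f \in S_I$, so $p(f) \ge \bar{p}(G(e)) > 0$, and
\[
	p(f)\,|U(f(k))| \;\ge\; \bar{p}(G(e))\,|\bar{U}(d(e))| \;\ge\; M. \qedhere
\]
\end{proof}

\section{Remarks}

Theorem~\ref{main} is the main theorem of de Blanc (2007), and it yields his corollary that, for computable $U$, the series \eqref{series} converges exactly when $U$ is bounded. If $U$ is bounded, the series converges absolutely. If $U$ is unbounded, compute a rational $r(y)$ within $1$ of $U(y)$, and apply the theorem with $\bar{U}(y) = \max\{|r(y)| - 1, 0\}$.

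We have kept two devices from de Blanc's proof: an index map which writes the known data into a program, and a search for an output with large $|\bar{U}|$. That proof also introduces an uncomputable function $B$ modeled on the Busy Beaver numbers (Rad\'{o}, 1962). It shows by the recursion theorem that $B$ exceeds each total computable function infinitely often, selects programs which attain the values of $B$, and compares $B$ with a nondecreasing bound on the reciprocal probabilities. All of these steps drop out once the search is aimed directly at the reciprocal of the probability bound.

The step of forming $\phi_n(n)$ and then evaluating a function at its own index is classical. It is Cantor's diagonal argument, in the form used to prove the recursion theorem (Kleene, 1938). The idea of diagonalizing against a computable assignment of probabilities goes back to Putnam (1963). Our contribution is only the observation that one such step proves the whole theorem.

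Finally, the translation property, on which the original proof also relies, cannot be dispensed with. Let $\langle a,b \rangle \ge b$ be the Cantor pairing function, and obtain $\theta_{\langle a,b \rangle}$ from $\phi_a$ by replacing its value at $k$, if defined, with $\min\{\phi_a(k), b\}$. Then $\theta$ lists all the partial computable functions effectively, and $\theta_n(k) \le n$ whenever it is defined. Take $H = S_I$, $U(y) = \bar{U}(y) = y$, $\bar{p}(n) = 2^{-n-1}$, and $p(f) = Z^{-1} \sum_{n : \theta_n = f} \bar{p}(n)$, where $Z \in (0,1]$ is the normalizing constant. With $\theta$ in place of $\phi$, every assumption other than the translation property holds. Yet the series \eqref{series} has nonnegative terms whose sum is at most $Z^{-1} \sum_n n\, 2^{-n-1} < \infty$.

\end{document}
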